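# Computational limits on the smoothness of denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drift of a denoising diffusion estimates $x\sim\mu$ from $y_t=tx+B_t$, and analyses of the sampler often require it to be Lipschitz. Suppose that accurate denoising is possible with a Lipschitz map, and also possible in polynomial time. Can one have both?

We answer this question for the sparse rank-one matrices studied by Montanari and Vu, above their algorithmic threshold $t_{\rm alg}$. Without computational constraints, Lipschitz constant $1/t$ suffices. Assuming hardness of the negatively spiked Wishart model, the best constant in polynomial time lies between $1/r_*$ and $6/r_*$, where $r_*=(\sqrt t-\sqrt{t_{\rm alg}})^2$. The same $r_*$ is the exact size of the input perturbations that an efficient denoiser can survive. Efficient monotone denoisers have a second sharp threshold, at $4t_{\rm alg}$. The upper bounds are unconditional.

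## 1 Introduction

### 1.1 Background

Let $\mu$ be a probability measure on the unit ball of $\mathbb R^d$. Diffusion sampling approximates the process
$$
dy_t=m(y_t,t)\,dt+d\bar B_t,\qquad m(y,t)=\mathbb E\{x\mid tx+B_t=y\},
$$
where $x\sim\mu$ and $B,\bar B$ are Brownian motions. This process has the law of $y_t=tx+B_t$. An implementation replaces $m$ by a denoiser $\hat m$ that runs in polynomial time (polytime).

Montanari and Vu [MV25] studied the effect of this replacement when denoising has an information-computation gap. Their example $\mu_{n,k}$ is the law of $x=uu^{\mathsf T}$, where $u$ is uniform among the vectors in $\{0,\pm k^{-1/2}\}^n$ with $k$ nonzero entries. For $\sqrt n\ll k\ll n$, efficient denoising succeeds above
$$t_{\rm alg}=n/2,$$
and they conjecture that it fails below, for $k$ large enough. One of their theorems shows that sampling fails for near-optimal drifts that are $C/t$-Lipschitz from just above $t_{\rm alg}$ onward.

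The Lipschitz hypothesis has no statistical cost. Let $\Pi_{\mathcal C}$ be the projection onto the convex hull of ${\rm supp}\,\mu_{n,k}$. The map
$$y\mapsto\Pi_{\mathcal C}(y/t)\tag{1}$$
is $1/t$-Lipschitz and is the gradient of a convex function. Its error vanishes for $t\gg k\log(n/k)$ (Appendix A). However, it is not known to be polytime. Above $t_{\rm alg}$ we therefore have smooth denoisers and efficient denoisers, and we ask:

> **Q:** In the phase where denoising is easy, how smooth can an accurate polytime denoiser be?

### 1.2 Summary of results

The answer is governed by
$$r_*=r_*(t):=\big(\sqrt t-\sqrt{t_{\rm alg}}\big)^2 .$$
The lower bounds below rest on a single hardness hypothesis, Assumption 1.

**1. (Theorem 1) The optimal Lipschitz constant has order $1/r_*$.** It lies between $1/r_*$ and $6/r_*$. At $t=(1+\gamma)t_{\rm alg}$ with $\gamma$ small, efficiency thus costs a factor of order $\gamma^{-2}$. For large $t/t_{\rm alg}$, the best error of a polytime $1/t$-Lipschitz denoiser is asymptotic to $2n/t$.

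**2. (Theorem 2, Corollary 4.1) Efficient denoisers break down at radius exactly $r_*$.** A perturbation of $y_t$ with Frobenius norm slightly above $r_*$ defeats all of them. Below $r_*$, a spectral estimator still has nontrivial error. The map (1) tolerates any radius below $t$.

**3. (Theorem 3) Monotone denoisers have threshold $4t_{\rm alg}$.** Below it, their error is bounded away from zero. Above it, the optimal Lipschitz constant of an accurate polytime convex gradient is exactly $1/(t-2\sqrt{t\,t_{\rm alg}})$.

**Roadmap.** Section 2 discusses the setting and earlier work. Sections 3–5 state the results, and the appendices prove them.

**Notation.** For matrices, $\|\cdot\|$ is the Frobenius norm. A *denoiser* is a measurable map into the unit ball, and ${\rm MSE}_t(\hat m)=\mathbb E\|\hat m(y_t)-x\|^2$. For $\mu_{n,k}$, the zero denoiser has error $1$. We call $\hat m$ *accurate* if its error is $o(1)$. Limits are taken as $n\to\infty$ with $k\ll n$ and with
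$$\theta:=\sqrt{t/t_{\rm alg}}>1$$
fixed.

## 2 Discussion

**Setting.** A map is polytime if it can be evaluated to accuracy $1/n$ in polynomial time on every input of polynomial norm. Regularity conditions refer to the exact map and hold globally, as in [MV25]. Gaussian sampling and standard linear algebra are treated as exact.

**Origin of $r_*$.** The symmetric part of $y_t$ has one outlier eigenvalue, and $r_*$ is asymptotically its distance from the bulk. Moving the outlier to the edge of the bulk costs $r_*$, but leaves an eigenvector that is still correlated with $u$. We show that, at an arbitrarily small extra cost, all remaining information can be hidden from efficient algorithms (Lemma B.1).

A matching Lipschitz denoiser needs a separate idea. Near the threshold, the top eigenvector has sensitivity of order $\gamma^{-2}$ and overlap of order $\gamma^{1/2}$ with $u$. The direct estimate for thresholding and rescaling it therefore gives $\gamma^{-5/2}$. We remove the extra factor by a sparse regression that penalizes directions concentrated near the spectral edge.

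**Limitations.** The lower bounds are conditional. The constant in Theorem 1 is determined only within a factor that is at most six and tends to one as $\theta\to\infty$. We do not treat $\theta\to1$ jointly with $n$. We also do not decide whether near-optimal drifts with Lipschitz constant of order $1/r_*(t)$ can sample correctly.

**Further related work.** Our reduction builds on the quiet spectral planting of Bandeira, Kunisky and Wein [BKW20]; see also [BBKMW21]. They place a hidden vector in the top eigenspace of a noise matrix and deduce limits on certification and convex relaxations. We need a hard instance at a prescribed Frobenius distance from an *exact* sample of the easy model. For this we spread the hidden vector over the whole spectrum and construct a coupling.

A computational price for robustness is known in classification [BLPR19]. It is also known for sparse PCA under entrywise perturbations [dKNS20], through order-wise bounds. Ivkov and Schramm [IS26] give robust algorithms for spiked models under a different form of corruption. Chandrasekaran and Jordan [CJ13] study denoising by projection onto particular relaxations, and Theorem 1(a) bounds all polytime projections at once.

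Hajek, Wu and Xu [HWX16] showed that a semidefinite program recovers a sufficiently sparse nonnegative spike at $\theta>2$. Their converse for that program is within a factor of four. The positive part of Theorem 3 is an analogue of their result and uses the relaxation of [dEJL07]. Our converse covers every polytime monotone map.

## 3 The Lipschitz constant of polytime denoisers

### 3.1 General result

Some divergence occurs at every sharp threshold.

**Proposition 3.1.** *Let $\mu$ be supported on the unit ball, let $0<s<t$, and let $\hat m$ be $L/t$-Lipschitz. Then $\tilde m(y)=\hat m(\sqrt{t/s}\,y)$ satisfies*
$$\sqrt{{\rm MSE}_s(\tilde m)}\le\sqrt{{\rm MSE}_t(\hat m)}+L\big(1-\sqrt{s/t}\big).$$

*Proof.* With $g$ standard Gaussian, $\sqrt{t/s}\,y_s=\sqrt{st}\,x+\sqrt t\,g$. This is within $t-\sqrt{st}$ of $tx+\sqrt t\,g$. ∎

Take $s=(1-\gamma)t_{\rm alg}$ and $t=(1+\gamma)t_{\rm alg}$. An accurate $C/t$-Lipschitz denoiser at time $t$ gives error at most $C^2\gamma^2+o(1)$ below the threshold.

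Corollary 5.1 of [MV25] asks for one constant $C$ that works for every $\gamma>0$. *Under Conjecture 3.1 of that paper, no polytime drift satisfies this hypothesis.* That corollary uses a centered version of $\mu_{n,k}$ mixed with an atom at zero. Since $\|\mathbb Ex\|=n^{-1/2}$, a $C/t$-Lipschitz denoiser that is accurate for the mixture is also accurate for $\mu_{n,k}$.

Proposition 3.1 forces $L\gtrsim\gamma^{-1}$. For sparse matrices the correct exponent is two.

### 3.2 Sparse low-rank matrices

For $\delta,\eta\in(0,1)$, let $H$ have $n-\lceil\delta n\rceil$ rows which, given $u$, are i.i.d.
$$\mathsf N\big(0,\,I-(1-\eta^2)uu^{\mathsf T}\big).\tag{2}$$

**Assumption 1 (Negative spikes are hard).** For all fixed $\delta,\eta\in(0,1)$, every randomized polytime estimator $F$ satisfies $\mathbb E\|F(H)-uu^{\mathsf T}\|^2\ge1-o(1)$.

There are fewer samples than dimensions, so (2) is below its spectral threshold. Assumption 1 is the estimation form of the hypothesis used in [BKW20, DKWB21]. It is expected to hold for $k\ge n^{1/2+c}$ with $c>0$ fixed. As evidence, for the i.i.d. sparse prior and small $\eta$, the likelihood ratio has bounded norm up to degree $o(k^2/n)$ [DKWB21, Theorem 2.3].

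Define
$$L_*:=\frac t{r_*}=\Big(1-\frac1\theta\Big)^{-2},\qquad C_\theta:=\min\Big\{6,\ \frac1{1-\theta^{-2}}\Big\}.$$

**Theorem 1.** *Fix $\theta>1$ and $L\ge0$.*

*(a) Under Assumption 1, every polytime $L/t$-Lipschitz denoiser satisfies*
$${\rm MSE}_t(\hat m)\ge\big(1-L/L_*\big)_+^2-o(1).$$

*(b) There is a polytime $L/t$-Lipschitz denoiser with*
$${\rm MSE}_t(\hat m)\le\big(1-L/(C_\theta L_*)\big)_+^2+o(1).$$

The proof is in Appendices C and D. At $t=(1+\gamma)t_{\rm alg}$ we have $L_*\sim4/\gamma^2$ as $\gamma\to0$.

The case $L=1$ covers all proximal denoisers applied to $y/t$. Both bounds then equal $4\theta^{-2}+O(\theta^{-3})$ for large $\theta$, and $4\theta^{-2}=2n/t$. Dropping either efficiency or the Lipschitz constraint makes the error vanish.

## 4 The exact radius of robustness

Define the error under perturbations that may depend on both signal and noise:
$${\rm MSE}_{t,r}(\hat m):=\mathbb E\sup_{\|a\|\le r}\|\hat m(y_t+a)-x\|^2 .$$
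No continuity is required of $\hat m$.

**Theorem 2.** *Fix $\theta>1$ and $\rho\ge0$, and let $r=\rho\,r_*$.*

*(a) If $\rho>1$ and Assumption 1 holds, every polytime denoiser has ${\rm MSE}_{t,r}\ge1-o(1)$.*

*(b) If $\rho<1$, soft thresholding of the eigenvalues achieves*
$${\rm MSE}_{t,r}\le1-\frac{r_*^2-r^2}{t^2}+o(1).$$

The same perturbation works against every algorithm. This separates the ideal generative process from all efficient ones inside the easy phase.

**Corollary 4.1.** *In the setting of Theorem 2(a), there is a random $a$ with $\|a\|\le r$ such that:*

1. *The ideal diffusion, restarted at time $t$ from $y_t+a$, produces a sample $x'$ with $\|x'-x\|\le2r/t+o_P(1)$.*
2. *Every randomized polytime procedure with input $y_t+a$ and output $\hat x$ in the unit ball has $\mathbb E\langle\hat x,x\rangle=o(1)$.*

At $t=(1+\gamma)t_{\rm alg}$, this perturbation moves the ideal sample by $O(\gamma^2)$. It leaves every efficient sampler uncorrelated with $x$. The proofs are in Appendices C and E.

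## 5 Monotone denoisers have a second threshold

A denoiser is *monotone* if $\langle\hat m(y)-\hat m(y'),y-y'\rangle\ge0$ for all $y,y'$. The posterior mean of any prior is monotone, because it is the gradient of a convex log-partition function. Exact penalized least-squares estimators are monotone as well.

**Theorem 3.** *Suppose Assumption 1 holds in parts (a) and (b).*

*(a) If $1<\theta<2$, every polytime monotone denoiser satisfies*
$${\rm MSE}_t(\hat m)\ge1-\frac{16(\theta-1)^2}{\theta^4}-o(1).$$

*(b) If $\theta>2$ and an accurate polytime denoiser is the $L/t$-Lipschitz gradient of a convex function, with $L$ fixed, then $L\ge\theta/(\theta-2)$.*

*(c) If $\theta>2$, such a denoiser exists with $L=\theta/(\theta-2)$.*

The limiting bound in (a) is positive throughout $t_{\rm alg}<t<4t_{\rm alg}$. In this range, accurate polytime drifts exist, but none of them is the posterior mean of any prior on the unit ball. The proof is in Appendices C and E.

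## References

- [BBKMW21] A. Bandeira, J. Banks, D. Kunisky, C. Moore, A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. COLT 2021.
- [BH77] J.-B. Baillon, G. Haddad. Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones. *Israel J. Math.*, 1977.
- [BKW20] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324.
- [BLPR19] S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML 2019.
- [BN11] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
- [CJ13] V. Chandrasekaran, M. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS*, 2013.
- [dEJL07] A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.
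- [dKNS20] T. d'Orsi, P. Kothari, G. Novikov, D. Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. FOCS 2020.
- [DKWB21] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- [HWX16] B. Hajek, Y. Wu, J. Xu. Semidefinite programs for exact recovery of a hidden community. arXiv:1602.06410.
- [IS26] M. Ivkov, T. Schramm. Easy, robust approximate message passing for planted spike models. arXiv:2606.00500.
- [MV25] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.

## Appendix A. Notations and auxiliary facts

We write "whp" for probability $1-o(1)$, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. A GOE matrix has off-diagonal variance $1/n$ and diagonal variance $2/n$. For $\omega>1$ set
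$$R(\omega)=\omega+\omega^{-1}-2,\qquad q(\omega)=1-\omega^{-2}.$$
We abbreviate $R=R(\theta)$ and $q=q(\theta)$, and put $b_n=2+n^{-1/4}$ and $P=I-uu^{\mathsf T}$.

**Rescaling.** Let $\sigma=\sqrt{t\,t_{\rm alg}}$, so that $t=\sigma\theta$ and $r_*=\sigma R$. Then
$$y_t=\sigma Y+\Xi,\qquad Y=\theta x+W,$$
where $W$ is GOE, $\Xi$ is antisymmetric Gaussian, and $u,W,\Xi$ are independent.

For upper bounds, we define a map $f$ on symmetric matrices and apply it to $(y+y^{\mathsf T})/(2\sigma)$. For lower bounds, we let $f(Z)$ be the symmetric part of $\hat m(\sigma Z+\Xi)$, with one independent draw of $\Xi$ shared by all evaluations. This does not increase the error.

Both operations preserve monotonicity and the property of being a convex gradient. Lipschitz constant $L/t$ for $\hat m$ corresponds to $\ell=L/\theta$ for $f$, and $\ell R=L/L_*$.

**Random matrices.** We use the semicircle law and the bound $\|W\|_{\rm op}\le b_n$ whp [DS01]. For any fixed $\theta>1$, let $v$ be a top unit eigenvector of $Y=\theta x+W$. By [BN11] and interlacing, in probability,
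$$\lambda_1(Y)\to2+R,\quad\lambda_2(Y)\to2,\quad\lambda_n(Y)\to-2,\quad\langle u,v\rangle^2\to q.\tag{3}$$
For $\omega>\theta$, rotational invariance and the semicircle law give $\langle u,((\omega+\omega^{-1})I-W)^{-1}u\rangle\to1/\omega$. The Sherman–Morrison formula then gives
$$\big\langle u,((\omega+\omega^{-1})I-Y)^{-1}u\big\rangle\to\frac1{\omega-\theta}.\tag{4}$$

**Projections.** If a closed convex set $\mathcal K$ contains $x$, the optimality condition for the projection yields
$$\|\Pi_{\mathcal K}(x+\Delta)-x\|^2\le\sup_{X\in\mathcal K}\langle\Delta,X-x\rangle.\tag{5}$$
For the map (1), this gives ${\rm MSE}_t\le\sqrt{2\log|{\rm supp}\,\mu_{n,k}|/t}$, as claimed in the introduction. A perturbation of norm $r$ moves its output by at most $r/t$.

From now on,
$$\mathcal K=\Big\{X\succeq0:\ {\rm Tr}\,X\le1,\ \sum_{i,j}|X_{ij}|\le k\Big\}.$$
This set contains $x$ and lies in the unit ball. Projection onto it is polytime.

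**Lemma A.1.** *Let $z\perp u$ satisfy $\|z\|=O_P(1)$. Suppose that its law given $u$ is invariant under orthogonal maps fixing $u$. Then*
$$\sup_{\|w\|\le2,\ \|w\|_1\le2\sqrt k}|\langle z,w\rangle|=o_P(1),\qquad\sup_{X\in\mathcal K}\big(|\langle z,Xu\rangle|+|\langle z,Xz\rangle|\big)=o_P(1).$$

*Proof.* Write $z=\|z\|Pg/\|Pg\|$ with $g$ standard Gaussian. Split the entries of $g$ according to whether their magnitude exceeds $(n/k)^{1/4}$. The large entries have total squared norm $o_P(n)$. Also $\|Pg\|^2/n\to1$ and $\langle g,u\rangle=O_P(1)$. Hence $z=z'+z''$ with
$$\sqrt k\,\|z'\|_\infty=o_P(1),\qquad\|z''\|=o_P(1).$$
The first claim follows from Hölder's inequality. For the second, use $\|u\|_\infty=k^{-1/2}$ and
$$|\langle a,Xb\rangle|\le\min\{k\|a\|_\infty\|b\|_\infty,\ \|a\|\|b\|\}\qquad(X\in\mathcal K).\quad∎$$

## Appendix B. Reduction from the negatively spiked model

**Lemma B.1.** *Fix $\omega>1$ and $\varepsilon\in(0,1)$. There are $\delta,\eta\in(0,1)$ and a randomized polytime algorithm that maps a sample $H$ from (2) to a symmetric matrix $Z$ and a matrix $A$ with $\|A\|_{\rm op}\le1$, with the following property.*

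*On the same probability space there is a GOE matrix $W$, independent of $u$, such that whp*
$$\big\|Z-\big(\omega x+W-R(\omega)vv^{\mathsf T}\big)\big\|\le\varepsilon,\qquad\|AxA^{\mathsf T}-vv^{\mathsf T}\|\le\varepsilon,\tag{6}$$
*where $v$ is a top unit eigenvector of $\omega x+W$.*

*Proof.* We choose a large integer $J$, then a small $\delta$, and set $\eta=\delta^2/3$ and $m=\lceil\delta n\rceil$.

**Step 1: a subspace close to $u$.** The space $V=\ker H$ has dimension $m$ almost surely. Given $u$, its law is invariant under orthogonal maps fixing $u$.

We have $\|Hu\|\le\eta\sqrt n$ whp. Moreover $HH^{\mathsf T}\succeq HPH^{\mathsf T}$, and $H$ restricted to $u^\perp$ is a standard Gaussian $(n-m)\times(n-1)$ matrix. By [DS01], the least singular value of $H$ is at least
$$\sqrt{n-1}-\sqrt{n-m}-o_P(\sqrt n)\ge(\delta/2-o_P(1))\sqrt n.$$
Dividing the two bounds gives ${\rm dist}(u,V)\le\delta$ whp.

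**Step 2: a simulated instance.** Fix a unit vector $e$ and draw an independent GOE matrix $W_0$. Let $v_0$ be a top unit eigenvector of $Y_0=\omega ee^{\mathsf T}+W_0$, and put
$$Z_0=Y_0-R(\omega)v_0v_0^{\mathsf T}.$$
Divide $[-2,2]$ into $J$ equal intervals with midpoints $s_1<\dots<s_J$, and extend the two outer intervals to half-lines. Let $\mathcal E_1,\dots,\mathcal E_J$ be the corresponding spectral subspaces of $Z_0$. Let $\bar Z$ act as $s_jI$ on $\mathcal E_j$.

If $\delta$ is small enough in terms of $J$, then (3) and the semicircle law give, whp,
$$\|Z_0\|_{\rm op}\le3,\quad\|Z_0-\bar Z\|_{\rm op}\le3/J,\quad v_0\in\mathcal E_J,\quad\min_j\dim\mathcal E_j\ge2m.\tag{7}$$

Set $\mathcal E_0=\mathcal E_J$. On (7), write $e=\sum_{j=0}^Jc_je_j$ with orthonormal $e_j\in\mathcal E_j$ and $e_0=v_0$. Fix a unit vector $\xi_0\in\mathbb R^m$. Choose linear isometries $T_j:\mathbb R^m\to\mathcal E_j$ with mutually orthogonal ranges and $T_j\xi_0=e_j$. Then
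$$T=\sum_{j=0}^Jc_jT_j$$
is an isometry with $T\xi_0=e$. If (7) fails, take $T=T_0$ to be a fixed isometry. All these choices depend only on $W_0$.

**Step 3: the output.** Draw $Q$ uniformly among the orthogonal matrices that map ${\rm range}(T)$ onto $V$. Return
$$Z=QZ_0Q^{\mathsf T},\qquad A=QT_0T^{\mathsf T}Q^{\mathsf T}.$$
This completes the algorithm. The remaining steps use $u$ and belong only to the analysis.

**Step 4: a rotation that nearly fixes $Z_0$.** Let $u_0=Q^{\mathsf T}u$. Work on the event that (7) holds and ${\rm dist}(u_0,{\rm range}(T))\le\delta$, which has probability $1-o(1)$ by Step 1. Put $\xi=T^{\mathsf T}u_0/\|T^{\mathsf T}u_0\|$. Then
$$\|T^{\mathsf T}u_0\|\ge1-\delta^2,\qquad\|T\xi-u_0\|\le\sqrt2\,\delta.$$

Let $S$ be the reflection of $\mathbb R^m$ exchanging $\xi_0$ and $\xi$, or the identity if they coincide. Define
$$O_1=I+\sum_{j=0}^JT_j(S-I)T_j^{\mathsf T}.$$
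This matrix is orthogonal and satisfies
$$O_1e=T\xi,\qquad O_1v_0=T_0\xi,\qquad\|O_1-I\|\le2\sqrt{J+1}.$$
It preserves each $\mathcal E_j$, so it commutes with $\bar Z$. Writing $[\cdot,\cdot]$ for the commutator,
$$\|O_1Z_0O_1^{\mathsf T}-Z_0\|=\big\|[O_1-I,\,Z_0-\bar Z]\big\|\le\frac{12\sqrt{J+1}}J\le\frac{17}{\sqrt J}.$$

Let $O_2$ be the planar rotation taking $T\xi$ to $u_0$. It satisfies $\|O_2-I\|\le2\delta$. The product $O=O_2O_1$ therefore has
$$Oe=u_0,\qquad\|OZ_0O^{\mathsf T}-Z_0\|\le17/\sqrt J+12\delta.\tag{8}$$
Off the event, let $O$ be the reflection taking $e$ to $u_0$. In either case $O$ is a function of $(W_0,u_0)$.

**Step 5: the exact law.** Put $U=QO$ and $W=UW_0U^{\mathsf T}$. Since $Ue=u$, we have $UY_0U^{\mathsf T}=\omega x+W$.

Condition on $(u,W_0)$, and let $\Gamma$ be an orthogonal matrix fixing $u$. By Step 1, $\Gamma Q$ has the same law as $Q$. Replacing $Q$ by $\Gamma Q$ leaves $u_0$, and hence $O$, unchanged. So $\Gamma U$ has the same law as $U$, which means that $U$ is uniform on $\{U:Ue=u\}$.

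This law does not depend on $W_0$. Hence $W_0$ is independent of $(u,U)$, and $W$ is GOE and independent of $u$.

Finally, take $v=Uv_0$. Then $\omega x+W-R(\omega)vv^{\mathsf T}=QOZ_0O^{\mathsf T}Q^{\mathsf T}$, whose distance from $Z$ is bounded by (8). On the event of Step 4,
$$v=QO_2T_0\xi,\qquad Au=\|T^{\mathsf T}u_0\|\,QT_0\xi.$$
Thus $\|Au-v\|\le3\delta$ and $\|AxA^{\mathsf T}-vv^{\mathsf T}\|\le6\delta$. Taking $J$ large and then $\delta$ small proves (6). ∎

## Appendix C. Proofs of the lower bounds

Let $F$ be a randomized polytime function of $H$ with $\|F\|\le1$. Applying Assumption 1 to $\pm cF$ gives $|\mathbb E\langle F,x\rangle|\le c/2+o(1)$ for each $c>0$. Hence $\mathbb E\langle F,x\rangle=o(1)$.

Let $f$ be obtained from a polytime denoiser as in Appendix A, and apply Lemma B.1 with some $\omega\ge\theta$. The choices $F=f(Z)$ and $F=A^{\mathsf T}f(Z)A$ give
$$\mathbb E\langle f(Z),x\rangle=o(1),\qquad|\mathbb E\langle f(Z),vv^{\mathsf T}\rangle|\le\varepsilon+o(1).\tag{9}$$
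With $W$ from the lemma, put $Y=\theta x+W$, which has the true law. Define
$$D=(\omega-\theta)x-R(\omega)vv^{\mathsf T}.$$
By (6) and (9),
$$\|Z-Y-D\|\le\varepsilon\ \text{ whp},\qquad|\mathbb E\langle f(Z),D\rangle|\le R(\omega)\varepsilon+o(1).\tag{10}$$
Both $f$ and $D$ are bounded, so the exceptional event contributes $o(1)$ to each expectation below.

### C.1 Proof of Theorem 1(a)

Take $\omega=\theta$, so that $\|Z-Y\|\le R+\varepsilon$ whp. By (9) and the Lipschitz bound,
$$\mathbb E\langle f(Y),x\rangle\le\ell(R+\varepsilon)+o(1).$$
Also $\mathbb E\|f(Y)-x\|^2\ge(1-\mathbb E\langle f(Y),x\rangle)^2$. Let $\varepsilon\to0$ and recall that $\ell R=L/L_*$. ∎

### C.2 Proof of Theorem 2(a) and Corollary 4.1

Take $\omega=\theta$ and $\varepsilon<(\rho-1)R$. Let $a=\sigma(Z-Y)$ if this has norm at most $r$, and $a=0$ otherwise. Whp $y_t+a=\sigma Z+\Xi$, which can be generated from $H$ in polynomial time.

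Hence any polytime output $\hat x$ in the unit ball has $\mathbb E\langle\hat x,x\rangle=o(1)$, and so $\mathbb E\|\hat x-x\|^2\ge1-o(1)$. This proves Theorem 2(a) and item 2 of the corollary.

For item 1, the ideal diffusion started from $y=y_t+a$ produces a sample $x'$ from the posterior, whose weights are proportional to $e^{\langle y,x'\rangle}$. Let $N=|{\rm supp}\,\mu_{n,k}|$, so that $\log N=o(t)$. The points with $\langle y,x-x'\rangle>2\log N$ have total posterior mass at most $1/N$. Moreover $\max_{x'}|\langle B_t,x'\rangle|=o_P(t)$. Therefore
$$\tfrac t2\|x-x'\|^2\le r\|x-x'\|+o_P(t),$$
which gives the claim. ∎

### C.3 Proof of Theorem 3(a)

Take $\omega=\theta/(2-\theta)>\theta$. Put $\kappa=\omega-\theta$ and $p=q(\omega)=4(\theta-1)/\theta^2$. Direct substitution gives $R(\omega)=\kappa p$, so $D=\kappa(x-p\,vv^{\mathsf T})$. By (3),
$$\langle x,D\rangle\to\kappa(1-p^2),\qquad\|D\|^2\to\kappa^2(1-p^2).$$
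Monotonicity and (10) imply $\langle f(Y),D\rangle\le\langle f(Z),D\rangle+2\varepsilon$ whp. Consequently
$$\mathbb E\langle x-f(Y),D\rangle\ge\kappa(1-p^2)-(R(\omega)+2)\varepsilon-o(1).$$
Apply Cauchy–Schwarz and let $\varepsilon\to0$ to obtain $\mathbb E\|f(Y)-x\|^2\ge1-p^2-o(1)$. ∎

### C.4 Proof of Theorem 3(b)

An $\ell$-Lipschitz gradient of a convex function satisfies [BH77]
$$\|f(Y)-f(Z)\|^2\le\ell\,\langle f(Y)-f(Z),Y-Z\rangle.$$
By (10), the right side is whp at most $\ell(\langle f(Z)-f(Y),D\rangle+2\varepsilon)$. Accuracy and (9) show that the left side has expectation at least $1-o(1)$.

Take expectations, let $n\to\infty$, and then let $\varepsilon\to0$. This gives
$$1\le\ell\,\big(R(\omega)q(\omega)-\omega+\theta\big).$$
The bracket tends to $\theta-2$ as $\omega\to\infty$. Hence $L=\theta\ell\ge\theta/(\theta-2)$. ∎

## Appendix D. Proof of Theorem 1(b)

We construct two accurate polytime maps, with Lipschitz constants $1/(qR)$ and $6/R$. Multiplying the better one by $\min\{1,L/(C_\theta L_*)\}$ then proves the theorem.

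### D.1 Away from the threshold

Let $M_+$ denote the positive part of a symmetric matrix $M$. It is the projection of $M$ onto the positive semidefinite cone. Therefore
$$f(Y)=\Pi_{\mathcal K}\big((Y-b_nI)_+/(qR)\big)$$
is $1/(qR)$-Lipschitz.

For $Y=\theta x+W$, choose the sign of $v$ so that $\langle u,v\rangle\ge0$, and let $z=Pv/\sqrt q$. Whp only $\lambda_1(Y)$ exceeds $b_n$. By (3), up to an error of Frobenius norm $o_P(1)$, the argument of $\Pi_{\mathcal K}$ is
$$x+uz^{\mathsf T}+zu^{\mathsf T}+zz^{\mathsf T}.$$
Lemma A.1 and (5) show that $\|f(Y)-x\|=o_P(1)$. Since $f$ is bounded, it is accurate.

### D.2 An estimator for all $\theta>1$

Let $\omega>\theta$ solve $R(\omega)=2R$, and put
$$h=1-\frac1{\omega\theta},\qquad\alpha=\frac q{q+h}.$$
Since $R(e^s)=4\sinh^2(s/2)$, we have $R(\theta^{\sqrt2})\ge2R$, and so $\omega\le\theta^{\sqrt2}$. Bernoulli's inequality gives
$$h\le1-(1-q)^{(1+\sqrt2)/2}\le\frac{1+\sqrt2}2\,q,\qquad\text{hence}\qquad\frac1\alpha\le\frac{3+\sqrt2}2.\tag{11}$$

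**Algorithm 1.** The input is a symmetric matrix $Y$.

1. Set $\chi=\min\{1,(\lambda_1-\lambda_2)/R\}$. If $\chi=0$, return $0$.
2. Compute a top unit eigenvector $v$ and the matrix $G=R\,((\lambda_1+R)I-Y)^{-1}$.
3. Solve the strongly convex program
$$w=\mathop{\rm argmin}_{\|w\|_1\le\sqrt k}\Big\{\tfrac12\langle w,(qI+G)w\rangle-\sqrt q\,\langle v,w\rangle\Big\}.$$
4. Return the projection of $(\chi/\alpha)\,\psi(w)$ onto the unit ball, where $\psi(w)=ww^{\mathsf T}/\|w\|$ and $\psi(0)=0$.

Call the output $f(Y)$. It is polytime and does not depend on the sign of $v$. The optimality condition in step 3 is
$$\big\langle(qI+G)w-\sqrt q\,v,\ \tilde w-w\big\rangle\ge0\qquad\text{whenever }\|\tilde w\|_1\le\sqrt k.\tag{12}$$

Write $\|z\|_M^2=\langle z,Mz\rangle$. We have $0\prec G\preceq I$ and $Gv=v$. Taking $\tilde w=0$ in (12) therefore gives $q\|w\|^2+\|w\|_G^2\le\sqrt q\,\|w\|_G$. Thus, whenever step 3 is reached,
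$$\|w\|_G\le\sqrt q,\qquad\|w\|\le1/2.\tag{13}$$

### D.3 Accuracy

Let $Y=\theta x+W$ and $\langle u,v\rangle\ge0$. By (3), $\chi\to1$ and $\lambda_1+R\to\omega+\omega^{-1}$. Since $R=R(\omega)-R(\theta)=(\omega-\theta)h$, equation (4) gives $\langle u,Gu\rangle\to h$.

Consider the residual $b=\sqrt q\,v-\alpha(qI+G)u$. It is bounded, and
$$\langle b,u\rangle\to q-\alpha(q+h)=0.$$
By rotational invariance of $W$, Lemma A.1 applies to $Pb$. Taking $\tilde w=\alpha u$ in (12) yields
$$q\|w-\alpha u\|^2\le\langle b,w-\alpha u\rangle=o_P(1).$$
Hence $\|f(Y)-x\|=o_P(1)$, and $f$ is accurate.

### D.4 The Lipschitz bound

It suffices to show, at every symmetric $Y$, that
$$\|f(Y+E)-f(Y)\|\le6\varepsilon/R+o(\varepsilon)\qquad\text{as }\varepsilon=\|E\|\to0,$$
with $n$ fixed. The global bound then follows along line segments. Primes denote quantities computed at $Y+E$.

The Hoffman–Wielandt inequality gives $|\chi'-\chi|\le\sqrt2\,\varepsilon/R$. If $\chi=0$, this settles the claim by (11) and (13). Assume from now on that $\chi>0$, and choose $v'$ close to $v$.

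**Perturbation of the program.** Add the conditions (12) for $w$ and $w'$, each tested at the other point. With
$$d=w'-w,\qquad\zeta=\sqrt q\,(v'-v)-(G'-G)w,$$
we obtain
$$q\|d\|^2+\|d\|_{G'}^2\le\langle\zeta,d\rangle\le\|d\|_{G'}^2+\tfrac14\|\zeta\|_{G'^{-1}}^2 .$$
Since $\zeta=O(\varepsilon)$ and $G'\to G$,
$$\|d\|\le\frac{\|\zeta\|_{G^{-1}}}{2\sqrt q}+o(\varepsilon).\tag{14}$$

**Perturbation of $v$.** To first order, $v'-v=(\lambda_1I-Y)^\dagger Ev$. Because $E$ is symmetric, $\|(I-vv^{\mathsf T})Ev\|\le\varepsilon/\sqrt2$.

Each nonzero eigenvalue $s$ of $\lambda_1I-Y$ is at least $\chi R$, and the corresponding eigenvalue of $G^{-1}$ is $1+s/R$. The function $\sqrt{1+s/R}/s$ is decreasing, so
$$\|v'-v\|_{G^{-1}}\le\frac{\sqrt{1+\chi}}{\chi R}\cdot\frac\varepsilon{\sqrt2}+o(\varepsilon)\le\frac\varepsilon{\chi R}+o(\varepsilon).$$

**Perturbation of $G$.** To first order,
$$G'-G=R^{-1}G\big(E-\langle v,Ev\rangle I\big)G.$$
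The middle factor has operator norm at most $\lambda_1(E)-\lambda_n(E)\le\sqrt2\,\varepsilon$. Using $G\preceq I$ and (13),
$$\|(G'-G)w\|_{G^{-1}}\le\sqrt{2q}\,\varepsilon/R+o(\varepsilon).$$

Substitute both bounds into (14). The factor $\sqrt q$ cancels, leaving
$$\chi\|d\|\le\frac{1+\sqrt2}{2R}\,\varepsilon+o(\varepsilon).$$

**Conclusion.** The map $\psi$ is $\sqrt2$-Lipschitz. Indeed, if $z,z'$ have norms $a,a'$ and their angle has cosine $c$, then
$$2\|z-z'\|^2-\|\psi(z)-\psi(z')\|^2=(a-a')^2+2aa'(1-c)^2\ge0.$$
Therefore
$$\|f(Y+E)-f(Y)\|\le\frac{|\chi'-\chi|\,\|w'\|+\sqrt2\,\chi\|d\|}\alpha\le\frac{1+\sqrt2}{\alpha R}\,\varepsilon+o(\varepsilon).$$
By (11), $(1+\sqrt2)/\alpha\le(5+4\sqrt2)/2<6$. ∎

## Appendix E. Proofs of the remaining upper bounds

### E.1 Proof of Theorem 2(b)

Let $f(Y)$ be the projection of $(Y-b_nI)_+/\theta$ onto the unit ball. For $Y=\theta x+W$, put $M=Y-b_nI$. Then $M\preceq\theta x$ whp, and $\lambda_1(M)\to R$.

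For any symmetric $E$, write $M+E=F-N$ with $F,N\succeq0$ and $FN=0$. Thus $F=(M+E)_+$ and $E=F-(M+N)$. Since $\|M+N\|\ge\lambda_1(M)$,
$$
\begin{aligned}
\|E\|^2&=\|F\|^2-2\langle F,M\rangle+\|M+N\|^2\\
&\ge\|F-\theta x\|^2-\theta^2+R^2-o_P(1).
\end{aligned}
$$
The error term does not depend on $E$. Hence, simultaneously for all $\|E\|\le r/\sigma$,
$$\|f(Y+E)-x\|^2\le1-\frac{R^2-(r/\sigma)^2}{\theta^2}+o_P(1)=1-\frac{r_*^2-r^2}{t^2}+o_P(1).$$
The loss is bounded, so the same bound holds in expectation. ∎

### E.2 Proof of Theorem 3(c)

Set
$$f(Y)=\Pi_{\mathcal K}\Big(\frac{Y-2I}{\theta-2}\Big).$$
This map is polytime and $1/(\theta-2)$-Lipschitz. It is the gradient of the convex function
$$Y\mapsto\max_{X\in\mathcal K}\Big\{\langle Y-2I,X\rangle-\frac{\theta-2}2\|X\|^2\Big\}.$$

For $Y=\theta x+W$, the argument of $\Pi_{\mathcal K}$ is $x+(W-2P)/(\theta-2)$. With $z=PWu$,
$$W-2P=P(W-2I)P+uz^{\mathsf T}+zu^{\mathsf T}+\langle u,Wu\rangle\,x.$$
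Whp the first term is at most $n^{-1/4}I$ in the semidefinite order. Lemma A.1 applies to $z$, and $\langle u,Wu\rangle=o_P(1)$. Therefore
$$\sup_{X\in\mathcal K}\langle W-2P,\,X-x\rangle=o_P(1).$$
By (5), $f$ is accurate. Its Lipschitz constant corresponds to $L=\theta/(\theta-2)$. ∎
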